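# Competitive Ratios for Generating Integer L-Shaped Cuts from Values of a Lipschitz Recourse Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of recourse evaluations needed to solve a stochastic program with $n$ binary first stage variables is compared with the smallest number of integer L-shaped cuts that make the master problem exact. The recourse function is accessible only through its values, and its known Lipschitz constant is the cut coefficient. Up to polynomial factors, the worst-case ratio is $2^n$ for the best-bound Integer L-shaped method. Among all randomized methods that evaluate feasible solutions only, the best ratio is $\varphi^n$, where $\varphi=1.618\ldots$ is the golden ratio. If every binary point can be evaluated, as under complete recourse, the best ratio lies between $1.207^n$ and $1.25^n$. When cuts reach only a fixed distance $s$, the three ratios are $n^s$, $n^s$ and $n^{\lceil s/2\rceil}$, up to logarithmic factors.

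Key words: Stochastic integer programming, optimality cuts, competitive ratio, lower bounds.

## 1. Introduction

In stochastic integer programming, one evaluation of the expected recourse may require the solution of many integer programs. The Integer L-shaped method of Laporte and Louveaux (1993) makes one evaluation for each optimality cut. Their basic cut is informative only at the solution that generated it, whereas their improved cuts also bound the recourse at its $s$-neighbors. A few well-placed improved cuts may therefore settle a problem. How many evaluations does it take to find them?

Later work has strengthened the cuts or postponed exact evaluations (Angulo, Ahmed and Dey, 2016; Zou, Ahmed and Sun, 2019). General iteration bounds, such as that of Leclère (2026), grow with the number of binary solutions and do not depend on how many cuts are needed. The closest results come from Lipschitz optimization, since the method with improved cuts is a binary analogue of the algorithm of Piyavskii (1972) and Shubert (1972). On an interval, Hansen, Jaumard and Lu (1991) show that this algorithm is essentially within a factor four of the best choice of points. In several continuous dimensions, Bachoc, Cesari and Gerchinovitz (2021) give instance-dependent upper and lower bounds, and Zhao (2026) also treats randomized methods and noise. These bounds match only up to factors that depend on the dimension and on the slack in the Lipschitz constant. For binary programs, the dependence on the dimension is the main issue.

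This paper studies that dependence for recourse functions given by their values and a known Lipschitz constant, which may be exact. When only feasible solutions can be evaluated, we determine the best competitive ratio up to polynomial factors: it is $\varphi^n$, with $\varphi=(1+\sqrt5)/2$. We also prove that evaluating infeasible solutions, which complete recourse permits, lowers the ratio exponentially. In that case the base is only located between $1.207$ and $1.25$, but the exponent is determined exactly for cuts of fixed reach. Only evaluations are counted, and the methods may use exponential auxiliary computation.

Several tools are borrowed. The reweighting schemes follow Littlestone (1988), Clarkson (1995) and Alon et al. (2009). We also use the dyadic blocks of Bentley and Saxe (1980), a sampling argument as in Gärtner and Welzl (2001), and the exponential conjugation of Combes and Thomas (1973). The pairs counted in Proposition 8 form a directed variant of a sphere-of-influence graph (Guibas, Pach and Sharir, 1994).

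Section 2 defines the model. Lower bounds are proved in Section 3. Sections 4 and 5 give the methods for complete and relatively complete recourse, and Section 6 contains an example.

## 2. Optimality Cuts and Sufficient Sets

Consider the problem

$$z^*=\min\{cx+Q(x)\mid x\in X\},\tag{1}$$

where $c$ and the nonempty set $X\subseteq\{0,1\}^n$ are known, and $Q$ is the expected second stage cost. Let $d$ be the Hamming distance, $|x|=d(0,x)$, and $V(s)=\sum_{j\le s}\binom nj$.

**Assumption 1.** The function $Q$ is accessed by evaluating it at points of a set $\mathcal D$ on which it is finite. Either $\mathcal D=X$ (*relatively complete recourse*) or $\mathcal D=\{0,1\}^n$ (*complete recourse*).

**Assumption 2.** Numbers $L$ and $a>0$ are known such that $Q(x)\ge L$ and $|Q(x)-Q(x')|\le a\,d(x,x')$ on $\mathcal D$.

An evaluation at $v$ then yields the optimality cut

$$\theta\ \ge\ Q(v)-a\,d(v,x)=Q(v)-a\Big(\sum_{i:v_i=1}(1-x_i)+\sum_{i:v_i=0}x_i\Big).\tag{2}$$

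This is cut (18) of Laporte and Louveaux, with one coefficient for all $v$.

The problem has *reach* $s<n$ if it is also known that $Q\le L+(s+1)a$. In that case (2) improves on $\theta\ge L$ only within distance $s$ of $v$. If no such bound is given, the reach is *unrestricted* and we put $s=n$. We normalize to $a=1$ and $L=0$, and call a function *admissible* if it satisfies these conditions.

For $E\subseteq\mathcal D$, define

$$\ell_E(x)=\max\Big\{0,\ \max_{v\in E}\,[Q(v)-d(v,x)]\Big\},\qquad u_E(x)=\min_{v\in E}\,[Q(v)+d(v,x)].$$

Then $\ell_E\le Q\le u_E$ on $\mathcal D$, with equality on $E$. The *current problem* for $E$ is $\min\{cx+\ell_E(x)\mid x\in X\}$.

A set $C\subseteq\mathcal D$ is *sufficient* if every optimal solution $x$ of its current problem satisfies $\ell_C(x)=Q(x)$. That problem then has value $z^*$ and needs no further cut, however ties are broken. The set $X$ is sufficient. Let $K$ be the smallest size of a nonempty sufficient set.

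A method must return an optimal solution and $z^*$. Its *competitive ratio*, for given $n$ and $s$, is the supremum over $X$, $c$ and admissible $Q$ of its expected number of evaluations divided by $K$.

We take the Integer L-shaped method in its best-bound form, starting from $E=\emptyset$.

**Step 1:** Find an optimal solution $y$ of the current problem, and set $\tau:=\ell_E(y)$.

**Step 2:** Evaluate $Q(y)$. If $Q(y)=\tau$, stop: $y$ is optimal. Otherwise add $y$ to $E$ and return to Step 1.

Our methods keep these steps, but evaluate further points between iterations and add them to $E$. Non-final iterates are new points, so there are at most $2^n$ of them. Hence these methods are always finite and exact.

**Proposition 1.** *Let $C$ be sufficient. At each non-final iteration of such a method, some $v\in C$ satisfies $Q(v)-d(v,y)>\tau$ and $d(v,y)\le s$.*

**Proof.** Suppose $\ell_C(y)\le\tau$. Then $cy+\ell_C(y)\le cy+\tau\le z^*$, so $y$ solves the current problem for $C$. This gives $\ell_C(y)=Q(y)>\tau$, a contradiction. Thus $\ell_C(y)>\tau\ge0$, and both assertions follow. ■

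We *charge* the iteration to one such $v$. In particular, the Integer L-shaped method makes at most $V(s)K+1$ evaluations.

The table collects the ratios proved below. The entries for fixed $s\ge1$ hold up to factors $O(\log^2n)$, and those for unrestricted reach up to factors $n^{O(1)}$.

| Method | Fixed reach $s$ | Unrestricted reach | Proof |
|---|---|---|---|
| Integer L-shaped | $n^s$ | $2^n$ | Prop. 1, Section 6 |
| Best possible, $\mathcal D=X$ | $n^s$ | $\varphi^n$ | Cor. 3, Props. 1 and 10 |
| Best possible, $\mathcal D=\{0,1\}^n$ | $n^{\lceil s/2\rceil}$ | between $\big(\frac{1+\sqrt2}{2}\big)^n$ and $\big(\frac54\big)^n$ | Cor. 4, Prop. 5 |

We write $\lambda(x)=x\ln x$ and $H(x)=-\lambda(x)-\lambda(1-x)$. Stirling's formula is used up to polynomial factors.

## 3. Lower Bounds

The bounds of this section apply to every randomized method, even one that errs with probability $1/3$. The construction hides peaks of height $r+1$ in a known background function $g$.

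**Proposition 2.** *Let $1\le r\le s$ be an integer, and let $U\subseteq\mathcal D$ and $Y\subseteq X$ be nonempty with $|U|\le|Y|$. Let $g$ be admissible, with $g\ge1$ on $Y$. For $P\subseteq U$, put*

$$Q_P(x)=\max\Big\{g(x),\ \max_{v\in P}\,[r+1-d(v,x)]\Big\}.$$

*Suppose that the following hold for some $D\ge3$, $t\ge1$ and $x^0\in X$.*

*(i) For every $Q_P$, we have $cy<z^*$ for all $y\in Y$, and every set $C\ni x^0$ with $\ell_C\ge1$ on $Y$ is sufficient.*

*(ii) Each $y\in Y$ is within distance $r$ of at least $D$ points of $U$. Each $v\in U$ is within distance $r$ of at most $3D$ points of $Y$.*

*(iii) For each $z\in\mathcal D$, the sets $\{y\in Y\mid g(z)>d(z,y)\}$ and $U_z=\{v\in U\mid r+1-d(v,z)>g(z)\}$ have at most $t$ elements each.*

*Then every method has ratio at least $D/(36\,t\ln^2D)$.*

**Proof.** Each $Q_P$ is admissible. Put each $v\in U$ in $P$ independently with probability $q=(\ln D)/D$. By (i), a sufficient set is formed by $x^0$, the set $P$, and the points of $Y$ farther than $r$ from $P$. Since $D\le|U|\le|Y|$,

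$$\mathbb E K\le 1+q|U|+e^{-qD}|Y|\le |Y|(2+\ln D)/D.\tag{3}$$

Say that $y\in Y$ is *reached* if the method evaluates some $z$ with $Q_P(z)>d(z,y)$. The admissible function $\min\{Q_P,d(\cdot,y)\}$ has optimal value at most $cy<z^*$, and it differs from $Q_P$ only at such points $z$. A run that does not reach $y$ gives the same answer for both functions, and is wrong for one of them. Hence, for every $P$, each $y$ is reached with probability at least $1/3$.

Let $T$ be the number of evaluations. When $z$ is evaluated, disclose $P\cap U_z$, which determines $Q_P(z)$. Each newly inspected point of $U$ belongs to $P$ with probability $q$, independently of the past. The expected number of disclosed points of $P$ is therefore at most $qt\,\mathbb ET$.

Suppose $z$ reaches $y$. Either $g(z)>d(z,y)$, or some $v\in P\cap U_z$ satisfies $r+1-d(v,z)>d(z,y)$, in which case $d(v,y)\le r$. By (ii) and (iii),

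$$|Y|/3\le t\,\mathbb ET+3D\,qt\,\mathbb ET=t(1+3\ln D)\,\mathbb ET.\tag{4}$$

As $\ln D\ge1$, (3) and (4) give $\mathbb ET\ge \mathbb EK\cdot D/(36\,t\ln^2D)$. The same inequality then holds for some fixed $P$. ■

**Corollary 3.** *If $\mathcal D=X$, every method has ratio $\Omega(n^s/\log^2n)$ for fixed $s\ge1$, and at least $\varphi^n/n^{O(1)}$ for unrestricted reach.*

**Proof.** Let $r\le n/2$ and $p=\lfloor(n-r)/2\rfloor$. Take

$$U=\{x:|x|=p\},\qquad Y=\{x:|x|=p+r\},\qquad X=U\cup Y,\qquad c=(-2,\dots,-2).$$

Let $g=r$ on $U$ and $g=1$ on $Y$, and choose any $x^0\in Y$. Note that $|U|\le|Y|$.

All distances between $U$ and $Y$ are at least $r$. Thus $g$ is admissible, $Q_P=1$ on $Y$, and (iii) holds with $t=1$. Condition (i) follows because $cy+1<cv$ for $y\in Y$ and $v\in U$. Condition (ii) holds with $D=\binom{p+r}{r}$, since $\binom{n-p}{r}/D\le(p+r+1)/(p+1)\le3$.

For $r=s$ fixed, $D=\Theta(n^s)$. For $r=\lfloor n/\sqrt5\rfloor$, Stirling's formula gives $D\ge\varphi^n/n^{O(1)}$. ■

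**Corollary 4.** *If $\mathcal D=\{0,1\}^n$, every method has ratio $\Omega(n^{\lceil s/2\rceil}/\log^2n)$ for fixed $s\ge1$, and at least $((1+\sqrt2)/2)^n/n^{O(1)}$ for unrestricted reach. This holds even for $X=\{0,1\}^n$ and $c=0$.*

**Proof.** Let $r\le n/3$ and $h=\lfloor r/2\rfloor$. Take

$$x^0=0,\qquad Y=X\setminus\{0\},\qquad U=\{v:|v|>r\},\qquad g(z)=\min\{h+1,\ |z|+\tfrac12\}.$$

Then $z^*=Q_P(0)=1/2$, which gives (i).

For (iii), note that $r+1-d(v,z)\le|z|$ for $v\in U$. So $U_z$ is empty unless $g(z)=h+1$, and then it lies within distance $h$ of $z$. We may therefore take $t=V(h)$.

For (ii), let $y\in Y$ and choose $i$ with $y_i=1$. Among the points with $v_i=1$, exactly $\sum_{j\le r}\binom{n-1}j$ lie within distance $r$ of $y$, and exactly $\sum_{j<r}\binom{n-1}j$ lie outside $U$. We may thus take $D=\binom{n-1}r$. Since $r\le n/3$, we also have $V(r)\le2\binom nr\le3D$.

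The choice $r=s$ gives the first bound. For the second, take $r=\lfloor\rho n\rfloor$ with $\rho=1-1/\sqrt2$, for which $H(\rho)-H(\rho/2)=\ln((1+\sqrt2)/2)$. ■

## 4. A Method for Complete Recourse

The method of this section uses points halfway between the iterate and a possible peak. Their values show which peaks are possible, and their cuts can replace the cut at the peak.

Draw a set $Z$ once, including each binary vector of weight $h\le\lceil s/2\rceil$ independently with probability $\min\{1,12n/\binom{2h}h\}$. Then $0\in Z$. Since $\binom{2h}h\ge4^h/(2h+1)$,

$$\mathbb E|Z|\le\min\{V(\lceil s/2\rceil),\ 12n(n+2)(5/4)^n\}.\tag{5}$$

To *expand* $x$ is to evaluate all new points of $x\oplus Z$, where $\oplus$ is addition modulo 2. Write $V=V(s)$, and start with weights $w(v)=0$. After each non-final Step 2, perform the following steps.

**Step 3:** Expand $y$. Then set $N:=\{v\mid d(v,y)\le s,\ u_E(v)-d(v,y)>\tau\}$.

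**Step 4:** For each $v\in N$, set $\Delta(v):=w(v)+1/V$ and add $\Delta(v)$ to $w(v)$. Expand $v$ with probability $\min\{1,\Delta(v)\}$, independently of the other choices.

**Proposition 5.** *If $\mathcal D=\{0,1\}^n$, this method has ratio $O(n^{\lceil s/2\rceil}\log^2n)$ for fixed $s\ge1$, and $O(n^4(5/4)^n)$ for unrestricted reach.*

**Proof.** For $j=d(v,y)\le s$, the *midpoints* of $(v,y)$ are the points at distance $\lceil j/2\rceil$ from $v$ and $\lfloor j/2\rfloor$ from $y$. Fix a median of $Q$ over them. Call $Z$ *good* if, for every such pair, $v\oplus Z$ contains a midpoint with value at least the median, and $y\oplus Z$ contains one with value at most the median.

Each requirement is met by at least $\binom{2h}h/4$ vectors of the relevant weight $h$, so it fails with probability at most $e^{-3n}$. Hence $Z$ is bad with probability at most $2\cdot4^ne^{-3n}\le2^{-n}$. There are only $2^n$ points, so bad sets contribute $O(1)$ to the expected number of evaluations. Now fix a good $Z$ and a sufficient set $C$ of size $K$.

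Define

$$\gamma(v,y)=\max_{z\in v\oplus Z}[Q(z)-d(z,y)],\qquad S(y,\tau)=\{v\mid d(v,y)\le s,\ \gamma(v,y)>\tau\}.$$

Let $z\in y\oplus Z$ and $z'\in v\oplus Z$ be the two midpoints provided by goodness. After $y$ has been expanded,

$$u_E(v)-d(v,y)\le Q(z)-d(z,y)\le Q(z')-d(z',y)\le\gamma(v,y).$$

Thus $N\subseteq S(y,\tau)$. Moreover, no member of $S(y,\tau)$ was expanded before the iteration began, since that would have given $\ell_E(y)>\tau$ in Step 1.

For a fixed set $S$, consider at the start of each iteration the quantity

$$e^{w(S)}\cdot\mathbf 1[\text{no member of }S\text{ has been expanded}].$$

It starts at 1 and is a supermartingale, because $e^{\Delta}(1-\min\{1,\Delta\})\le1$. By the maximal inequality, the probability that $S$ ever has weight at least $\omega$ with no expanded member is at most $e^{-\omega}$.

For $v\in C$, there are at most $V^2$ nonempty sets $S(y,\tau)$ with $d(v,y)\le s$, since the sets for one $y$ are nested. Let $M_v$ be the largest weight that one of them has at the start of an iteration while having no expanded member. Then $\Pr(M_v\ge\omega)\le V^2e^{-\omega}$, and so $\mathbb EM_v\le2\ln V+1$.

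In an iteration charged to $v$, the increments sum to at most $w(N)+1\le M_v+1$. Also $v\in N$, because $u_E(v)\ge Q(v)$. The $j$-th time $v$ belongs to $N$, we have $\Delta(v)=2^{j-1}/V$. Once expanded, $v$ lies in $E$ and cannot be charged again. It is therefore charged at most $\log_2V+2$ times.

Counting Steps 3 and 4, the expected number of expansions is at most $K(\log_2V+2)(2\ln V+3)$. Each costs at most $|Z|$ evaluations, and (5) completes the proof. ■

Every admissible function on $X$ has an admissible extension to the cube, namely $\ell_X$, and extending it cannot increase $K$. Proposition 5 thus applies to the extensions of the instances of Corollary 3. On these instances, the saving is due to evaluations at infeasible points.

## 5. A Method for Relatively Complete Recourse

Midpoints may be unavailable when $\mathcal D=X$. We show that the bound $\varphi^n$ of Corollary 3 is nevertheless attained, up to polynomial factors. This requires three counting results.

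For nonempty $A,B\subseteq\{0,1\}^n$, a *slack* is a function

$$e(v,y)=d(v,y)-\alpha(v)-\beta(y)$$

that is nonnegative on $A\times B$, where $\alpha$ and $\beta$ are arbitrary real functions. For $w_1,w_2\ge0$, the spectral norm of $\begin{pmatrix}1&w_1\\w_2&1\end{pmatrix}$ is

$$\sigma(w_1,w_2)=\tfrac12\Big(w_1+w_2+\sqrt{4+(w_1-w_2)^2}\Big).\tag{6}$$

In particular, $\sigma(1,0)=\varphi$.

**Proposition 6.** *For every slack $e$ and all $0<w_2\le w_1$,*

$$\sum_{v\in A,\,y\in B}w_1^{\,d(v,y)}(w_2/w_1)^{e(v,y)/2}\le\sigma(w_1,w_2)^n\sqrt{|A||B|}.$$

**Proof.** The function $\psi(x)=\min_{v\in A}[d(v,x)-\alpha(v)]$ is 1-Lipschitz. It satisfies $\psi\le-\alpha$ on $A$ and $\psi\ge\beta$ on $B$, so $e(v,y)\ge d(v,y)+\psi(v)-\psi(y)$. Put $t=\sqrt{w_1w_2}$ and $\kappa=\sqrt{w_1/w_2}$. Each term of the sum is at most

$$M(v,y)=t^{d(v,y)}\kappa^{\psi(y)-\psi(v)}.$$

Let $F_i$ be the permutation matrix that flips coordinate $i$, and let $\Gamma=\mathrm{diag}(\kappa^{\psi(x)})$. As a matrix on the whole cube,

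$$M=\prod_{i=1}^n\Gamma^{-1}(I+tF_i)\Gamma.$$

Each factor is a direct sum of $2\times2$ blocks with unit diagonal and off-diagonal entries $t\kappa^{\delta}$ and $t\kappa^{-\delta}$, where $|\delta|\le1$. By (6), the norm of a block is nondecreasing in $|\delta|$, so it is at most $\sigma(w_1,w_2)$. Hence $\|M\|\le\sigma(w_1,w_2)^n$. Apply this to the indicator vectors of $A$ and $B$. ■

Allowing a larger slack admits more pairs. The next result shows that separating the points by a matching distance compensates for this.

**Proposition 7.** *Let $k\ge0$ be an integer. Suppose that distinct points of $A$, and distinct points of $B$, are at distance at least $2k+1$. For every slack $e$, at most $n^{O(1)}\varphi^n(|A|+|B|)$ pairs satisfy $e(v,y)\le2k+4$. The polynomial factor does not depend on $k$.*

**Proof.** It suffices to bound the number $N_R$ of such pairs at a given distance $R$. The balls of radius $k$ around the points of $A$ are disjoint, and the same holds for $B$. Note that $\ln\varphi>0.48$. Three cases are immediate.

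- If $k=0$, apply Proposition 6 with $w_1=1$ and $w_2=1/n$. Each pair contributes at least $n^{-2}$, and $\sigma\le\varphi+1/n$.
- If $k>n/17$, then $|B|\le2^n/V(k)\le n^{O(1)}\varphi^n$, since $\ln2-H(1/17)<0.47$.
- If $k\le n/17$ and $R<4k$, the ball around each partner $y$ of $v$ meets the ball of radius $3k$ around $v$. So $v$ has at most $V(3k)\le e^{nH(3/17)}$ partners, and $H(3/17)<0.47$.

Now let $1\le k\le n/17$ and $4k\le R\le n$. Replace each $v\in A$ by the $\binom nk$ points $v'$ at distance $k$ from it, with $\alpha(v')=\alpha(v)-k$. Do the same for $B$. By disjointness and the triangle inequality, this defines a slack on the enlarged sets.

For a counted pair $(v,y)$, choose two disjoint $k$-sets among the $R$ coordinates where $v$ and $y$ differ. Flip the first set in $v$ and the second in $y$. This yields $R!/(k!^2(R-2k)!)$ pairs at distance $R-2k$ with unchanged slack, and no pair is obtained twice. Proposition 6 gives

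$$N_R\le\Big(\frac{w_1}{w_2}\Big)^2\,\frac{\sigma(w_1,w_2)^n}{w_1^{R-3k}\,w_2^{k}}\,\binom nk\frac{k!^2(R-2k)!}{R!}\,\sqrt{|A||B|}.\tag{7}$$

Put $f=(R-3k)/n$, $b=k/n$ and $m=(1-f-b)/2$. Choose

$$\sigma_0=\frac{\sqrt{(m+f)(m+b)}}{m},\qquad w_1=\frac{\sigma_0f}{m+f},\qquad w_2=\frac{\sigma_0b}{m+b}.$$

Then $1\le w_1/w_2\le n$. The positive vectors $(\sqrt{m+f},\sqrt{m+b})$ and $(\sqrt{m+b},\sqrt{m+f})$ are left and right singular vectors with singular value $\sigma_0$. Hence $\sigma(w_1,w_2)=\sigma_0$. By Stirling's formula, (7) becomes $N_R\le n^{O(1)}e^{n\Psi(f,b)}\sqrt{|A||B|}$, where

$$\Psi(f,b)=\lambda(m+f)+\lambda(m+b)-2\lambda(m)-\lambda(f)-\lambda(1-b)+\lambda(f+b)-\lambda(f+3b).$$

It remains to show that $\Psi\le\ln\varphi$ on the compact region $0\le b\le1/17$, $b\le f\le1-3b$. Let $b>0$ and put $\rho=f+b$. Differentiating, with $m=(1-f-b)/2$, gives

$$e^{\Psi_b}=\sqrt{\frac{m+b}{m+f}}\ \frac{m(1-b)\rho}{(f+3b)^3},\qquad 
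e^{\Psi_b-3\Psi_f}=\frac{4x}{(1+x)^2}\left[\Big(1-\frac b\rho\Big)\Big(1+\frac bm\Big)\right]^2,$$

where $x=f/(1-b)\le\rho$.

If $\rho\ge0.45$, then $f-b\ge0.45-2/17$, so the square root is below $0.71$. The remaining factor is at most $m/\rho^2<1.36$. Thus $\Psi_b<0$.

If $\rho\le0.45$, then $4x/(1+x)^2<0.86$. The bracket is at most $(1-b/0.45)(1+b/0.275)<1.07$. Thus $\Psi_b-3\Psi_f<0$.

In either case $\Psi$ increases along one of the directions $(0,-1)$ and $(3,-1)$, both of which are feasible. Its maximum is therefore attained at $b=0$. There

$$\Psi(f,0)=\lambda\Big(\frac{1+f}2\Big)-\lambda\Big(\frac{1-f}2\Big)-\lambda(f).$$

The derivative $\frac12\ln\frac{1-f^2}{4f^2}$ is decreasing and vanishes at $f=1/\sqrt5$, where the value is $\ln\varphi$. ■

Call an ordered pair $(v,y)\in X\times X$ *open for $E$* if

$$u_E(v)-d(v,y)>\ell_E(y).$$

This means that an evaluation at $v$ might still raise the bound at $y$. Enlarging $E$ never opens a pair, and no pair with $v\in E$ or $y\in E$ is open.

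**Proposition 8.** *There is a bound $G=n^{O(1)}\varphi^n$, depending only on $n$, with the following property. For every admissible $Q$ and every $S\subseteq X$, at most $G|S|$ pairs $(v,y)$ of distinct points of $S$ are open for $S\setminus\{v,y\}$.*

**Proof.** Assume $|S|\ge2$. Put $\delta(v,y)=d(v,y)-Q(v)+Q(y)\in[0,2n]$, and

$$j(v)=\min_{z\in S\setminus\{v\}}\delta(v,z),\qquad i(y)=\min_{z\in S\setminus\{y\}}\delta(z,y).$$

Fix a minimizer in each definition. Discard the at most $2|S|$ pairs in which $y$ is the minimizer for $j(v)$, or $v$ is the minimizer for $i(y)$. For any other pair, with $E=S\setminus\{v,y\}$, we have $u_E(v)\le Q(v)+j(v)$ and $\ell_E(y)\ge Q(y)-i(y)$. If the pair is open, then

$$\delta(v,y)<j(v)+i(y).\tag{8}$$

Split $S$ into disjoint parts $S'$ and $S''$ so that at least a quarter of the remaining open pairs lie in $S'\times S''$. A random split shows that this is possible. For integers $0\le I,J\le2n$, let

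$$A=\{v\in S':\lfloor j(v)\rfloor=J\},\qquad B=\{y\in S'':\lfloor i(y)\rfloor=I\}.$$

By the definitions of $i$ and $j$, the function $e=\delta-\max\{I,J\}$ is a slack on $A\times B$. By (8), the remaining open pairs satisfy $e<\min\{I,J\}+2$.

For distinct $v,v'\in A$, we have $2d(v,v')=\delta(v,v')+\delta(v',v)\ge2J$. Likewise, distinct points of $B$ are at distance at least $I$. Proposition 7 therefore applies with $k=\max\{0,\lfloor(\min\{I,J\}-1)/2\rfloor\}$. Summing over $I$ and $J$ completes the proof. ■

Given weights $w\ge0$ on $X$, call $y\in X$ *heavy* if the points $v$ for which $(v,y)$ is open have total weight above 1. To *clear* $w$ is to evaluate points until none is heavy.

**Proposition 9.** *Weights of total $W$ can be cleared with $O(nGW)$ expected evaluations, all in $X$.*

**Proof.** If $W\le1$, there is nothing to do. Otherwise let $\mu=w/W$, let $\nu$ be uniform on the heavy points, and put $\pi=(\mu+\nu)/2$. Evaluate $m=\lceil8(G+1)W\rceil$ independent samples from $\pi$.

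To analyze this round, take $m+2$ independent samples. Count the ordered pairs of distinct indices whose points are open for the other $m$ samples. In such a pair, either the two points are distinct and each occurs once, or they coincide and occur nowhere else. By Proposition 8, the count is at most $(G+1)(m+2)$. By symmetry, a pair drawn from $\pi\times\pi$ is open after the round with probability at most $(G+1)/(m+1)$.

Since $\mu\times\nu\le4\,\pi\times\pi$, Markov's inequality shows that the expected fraction of heavy points that remain heavy is at most $4W(G+1)/(m+1)\le1/2$. Repeat the round with the new $\nu$ while a heavy point remains. There are at most $2^n$ heavy points initially, so the expected number of rounds is at most $n+2$. ■

The method starts with $w(v)=2^{-n}$ on $X$. After the $t$-th non-final Step 2, it performs the following steps.

**Step 3′:** Let $N_t$ be the set of $v$ for which $(v,y)$ was open in Step 1. Set $\Delta_t:=w/(n+1)$ on $N_t$ and $\Delta_t:=0$ elsewhere. Add $\Delta_t$ to $w$.

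**Step 4′:** Let $p_t$ be the largest power of two dividing $t$. Clear the weights $\Delta_{t-p_t+1}+\dots+\Delta_t$.

**Proposition 10.** *If $\mathcal D=X$, this method has ratio at most $n^{O(1)}\varphi^n$. For unrestricted reach, this is best possible up to the polynomial factor.*

**Proof.** The binary expansion of $t-1<2^n$ splits $\Delta_1+\dots+\Delta_{t-1}$ into at most $n$ blocks that have already been cleared. Each gives $N_t$ weight at most 1, and so do the initial weights. Thus $w(N_t)\le n+1$ before the update, and $\Delta_t$ has total at most 1.

Whenever $v\in N_t$, its weight is at most $n+1$ and is multiplied by $1+1/(n+1)$. Starting from $2^{-n}$, this can happen only $O(n^2)$ times. An iteration charged to $v$ has $v\in N_t$, because $u_E(v)\ge Q(v)$. By Proposition 1, the number of non-final iterations never exceeds a bound $T=O(n^2K)$, and we may take $T\le2^n$.

The block cleared at iteration $t$ has total weight at most $p_t$, and $\sum_{t\le T}p_t\le(n+1)T$. Proposition 9 now bounds the expected number of evaluations by $O(n^4GK)$. The last assertion is Corollary 3. ■

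## 6. Example

We first check that the functions used in the lower bounds are recourse functions. Given $Q\ge0$ on the cube, let $\xi$ be uniform on $\{0,1\}^n$ and take the second stage

$$\min\big\{2^nQ(\xi)\,\eta_0\ \big|\ \eta_0+\eta_1+\eta_2\ge1,\ \ \eta_1,\eta_2\le d(\xi,x)+\tfrac12,\ \ \eta\in\{0,1\}^3\big\}.$$

The recourse matrix is fixed, and $d(\xi,x)$ is affine in $x$. The value is $2^nQ(\xi)$ if $x=\xi$ and zero at every other binary $x$, so its expectation is $Q(x)$.

Heavily penalized slack variables make the recourse complete for all right-hand sides, without changing $Q$. To obtain $\mathcal D=X$ instead, give the scenarios $\xi\notin X$ zero cost and the constraint $d(\xi,x)\ge1$. The linear relaxation has value zero wherever it is feasible, as $\eta=(0,\frac12,\frac12)$ shows. The lower bounds therefore persist when continuous L-shaped cuts are supplied free of charge. They do not cover methods that inspect the scenario data.

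Now let $1\le s\le n/2$ and

$$X=\{x:|x|\le s\},\qquad c=(-2,\dots,-2),\qquad Q(x)=\max\{0,\ s+1-|x|\}.$$

The cut at the origin describes $Q$ exactly, so $K=1$. In the current problem, points with $|x|<s$ have value at least $-2s+2$. A point with $|x|=s$ has value $-2s$ until it is evaluated, since cuts from other points of that weight do not reach it. As $z^*=-2s+1$, the Integer L-shaped method evaluates all $\binom ns$ such points. Taking $s$ fixed, or $s=\lfloor n/2\rfloor$, completes the first row of the table.

For $n=100$ and $s=2$, this amounts to 4950 evaluations. In the method of Section 4, an expansion costs at most 101 evaluations. The first one leaves four points in $N$: the iterate, its two neighbors of weight one, and the origin. The origin belongs to $N$ at every non-final iteration, and $2^{13}>V(2)=5051$. The method therefore stops after at most 14 non-final iterations.

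## References

N. ALON, B. AWERBUCH, Y. AZAR, N. BUCHBINDER and J. NAOR, "The Online Set Cover Problem", *SIAM Journal on Computing* 39 (2009), 361–370.

G. ANGULO, S. AHMED and S.S. DEY, "Improving the Integer L-Shaped Method", *INFORMS Journal on Computing* 28 (2016), 483–499.

F. BACHOC, T. CESARI and S. GERCHINOVITZ, "Instance-Dependent Bounds for Zeroth-order Lipschitz Optimization with Error Certificates", *Advances in Neural Information Processing Systems* 34 (2021).

J.L. BENTLEY and J.B. SAXE, "Decomposable Searching Problems I: Static-to-Dynamic Transformation", *Journal of Algorithms* 1 (1980), 301–358.

K.L. CLARKSON, "Las Vegas Algorithms for Linear and Integer Programming when the Dimension is Small", *Journal of the ACM* 42 (1995), 488–499.

J.M. COMBES and L. THOMAS, "Asymptotic Behaviour of Eigenfunctions for Multiparticle Schrödinger Operators", *Communications in Mathematical Physics* 34 (1973), 251–270.

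B. GÄRTNER and E. WELZL, "A Simple Sampling Lemma: Analysis and Applications in Geometric Optimization", *Discrete & Computational Geometry* 25 (2001), 569–590.

L. GUIBAS, J. PACH and M. SHARIR, "Sphere-of-Influence Graphs in Higher Dimensions", in *Intuitive Geometry*, North-Holland (1994), 131–137.

P. HANSEN, B. JAUMARD and S.-H. LU, "On the Number of Iterations of Piyavskii's Global Optimization Algorithm", *Mathematics of Operations Research* 16 (1991), 334–350.

G. LAPORTE and F.V. LOUVEAUX, "The Integer L-Shaped Method for Stochastic Integer Programs with Complete Recourse", *Operations Research Letters* 13 (1993), 133–142. Equation numbers refer to report CRT-788.

V. LECLÈRE, "SDDP Has Polynomial Iteration Complexity in the Horizon", arXiv:2610.12713 (2026).

N. LITTLESTONE, "Learning Quickly when Irrelevant Attributes Abound: A New Linear-Threshold Algorithm", *Machine Learning* 2 (1988), 285–318.

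S.A. PIYAVSKII, "An Algorithm for Finding the Absolute Extremum of a Function", *USSR Computational Mathematics and Mathematical Physics* 12 (1972), 57–67.

B.O. SHUBERT, "A Sequential Method Seeking the Global Maximum of a Function", *SIAM Journal on Numerical Analysis* 9 (1972), 379–388.

R. ZHAO, "The Instance-Dependent Price of Certified Lipschitz Optimization", arXiv:2612.00986 (2026).

J. ZOU, S. AHMED and X.A. SUN, "Stochastic Dual Dynamic Integer Programming", *Mathematical Programming* 175 (2019), 461–502.
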